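\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\ws}{w^\star}
\newcommand{\HSN}{\mathrm{HerSumNorm}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{A Short Proof of the Error Resistance of Hinge Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talwar showed that minimizing a surrogate loss on corrupted data yields an accurate linear classifier, provided that the clean data has a margin and dense pancakes and the outliers have small sum norm. We give a short proof of this theorem, with the same constants and for the same class of possibly non-convex losses. The original proof tests the gradient against different directions in three cases. We instead estimate a single vector, the gradient of the loss on the clean examples. This vector is long, and its component along the learned classifier is short. Completing a square then bounds the number of clean examples with small margin, and the theorem follows.
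\end{abstract}

\section{Introduction}

Support vector machines often predict well even when part of their training set is wrong. Talwar~\cite{Talwar20} explained this with three conditions on the data. The clean examples, or {\em inliers}, should be separable with a margin. In every direction, a thin slab (a {\em pancake}) around a typical clean point should hold many inliers. Finally, no subset of the corrupted examples, or {\em outliers}, should have a long signed sum. The main theorem of that work says that these conditions suffice.

\begin{thm}[Informal]
Suppose that the inliers have margin $\gs$. Suppose also that in each direction, all but a $\beta$ fraction of clean test points have at least $N$ inliers in their pancake, whose width $\tau$ is small enough. If every subset of the outliers has a signed sum of norm less than $N\sqrt{(\gs)^2-\tau^2}$, then the norm-constrained hinge loss minimizer has error at most $\beta$ on the clean distribution.
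\end{thm}

The error $\beta$ may be far below the corruption rate, and several later robust learning algorithms build on this result. Its proof is a case analysis, in which the square root emerges from a minimization over an angle. Yet that square root looks like a side of a right triangle. This suggests a question: {\em Does the theorem follow directly from the Pythagorean theorem?} We show that it does.

\subsection{Results and Techniques}

Write $u_i=y_ix_i$ for the signed examples. At an optimum $w$, the negative gradient is a nonnegative combination $\sum_i a_iu_i$, and it lies on the ray through $w$. Let $p$ be the part of this sum that comes from the inliers. The outliers have to cover the distance from $p$ to that ray, so it is enough to show that this distance is large.

Suppose that $N$ inliers have margin at most $\tau$ under the learned classifier. Each has weight at least $1$. One unit of weight on each gives $p$ a component of at least $N\gs$ along the true classifier, and at most $N\tau$ along the learned one. All the remaining weight sits on inliers whose learned margin is at most $\gs$ and whose true margin is at least $\gs$. So, for some $s\ge0$, it adds at least $s$ to the first component and at most $s$ to the second. We obtain a right triangle with hypotenuse at least $N\gs+s$ and one leg at most $N\tau+s$. Its other leg is at least $N\sqrt{(\gs)^2-\tau^2}$.

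That is the whole argument, and it removes the following parts of the proof in~\cite{Talwar20}:
\begin{itemize}
\item the three cases ($w$ in the interior, on the boundary, or collinear with the true classifier $\ws$);
\item the auxiliary direction obtained by orthogonalizing $\ws$ against $w$;
\item the geometric lemma, with its minimization over the angle between $w$ and $\ws$;
\item the sign analysis of the inliers outside the pancake;
\item the second notion of sum norm and the rounding argument that relates it to the first.
\end{itemize}
A more obvious shortcut is to test the gradient against $\ws-w$. When $w$ is constrained to have norm at most $1/\gamma$, the direct estimate of that kind gives $\gamma/4$ in place of $\sqrt{(\gs)^2-\tau^2}$. Our argument loses nothing.

\head{The statement we prove.} In~\cite[Section 3]{Talwar20} the main theorem is given as an immediate consequence of the Dense Pancakes Lemma, but two of its printed hypotheses differ from the lemma's. The lemma measures density among the inliers and assumes $\tau\le\gamma/2$. The theorem has the whole dataset and $\gs/2$ in these places. Either change makes the statement false, so Theorem~\ref{thm:main} uses the hypotheses of the lemma, as does Shen~\cite{Shen25}. There is also one borderline case, which does not arise for the hinge or truncated logistic loss, where test points can lie exactly on the learned hyperplane. Appendix~\ref{app:examples} gives an example for each of these three points.

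Section~\ref{sec:prelims} fixes definitions and Section~\ref{sec:dense} contains the proof. Section~\ref{sec:applications} recovers the principal applications in~\cite{Talwar20}.

\subsection{Related Work}

The theorem, its definitions, and the plan of weighing the inlier gradient against the outlier gradient at a critical point are all due to Talwar~\cite{Talwar20}. Shen~\cite{Shen25} carries that analysis over to a reweighted hinge loss in order to tolerate a constant rate of malicious noise, and Li~\cite{Li26} studies reweightings of higher degree. Zeng and Shen~\cite{ZS25} add an $\ell_1$ constraint and construct a test direction adapted to it. Adhikari and Zeng~\cite{AZ26} treat the multiclass hinge loss, with one gradient estimate along $\ws$ and another along its component orthogonal to $w$. These works extend the original argument to new settings. We do not know of an earlier proof along the present lines.

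Our ingredients are classical. The Perceptron convergence proof~\cite{Novikoff62} also uses the facts that a sum of signed examples is long because of the margin, and that only poorly classified examples enter the sum. The first of these is the easy half of the duality between margins and distances to convex hulls~\cite{BB00}. Counting margin errors through dual weights is familiar from $\nu$-support vector machines~\cite{SSWB00}.

\section{Preliminaries}
\label{sec:prelims}

We use the setting of~\cite{Talwar20}. Norms are Euclidean, $\X$ is the unit ball of $\R^d$, and examples lie in $\X\times\{-1,+1\}$. We identify a dataset with its index set and put $u_i=y_ix_i$.

\begin{defn}
A dataset or distribution is {\em $\gs$-margin separable} if some $\ws$ of norm $1/\gs$ satisfies $y\,x^\top\ws\ge1$ for all of its examples $(x,y)$.
\end{defn}

\head{Error model:} The training set is a disjoint union $D=I\cup O$ of $(1-\eta)n$ inliers and $\eta n$ arbitrary outliers.

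\head{Surrogate Loss Minimization:} The learner solves
\begin{equation}
\text{minimize }\ \sum_{i\in D}f(w^\top u_i)\qquad\text{subject to }\ \|w\|\le1/\gamma. \tag{SLM}\label{eq:slm}
\end{equation}

\begin{defn}
A continuous $f:\R\to\R$ is an {\em $L$-admissible loss} if it has a local subderivative $f'$ with values in $[-L,0]$ such that $f'\le-1$ on $(-\infty,\frac12]$ and $f'=0$ on $[1,\infty)$.
\end{defn}

Convexity is not required. The hinge loss $f(t)=\max(0,1-t)$ is $1$-admissible. We record the usual first-order (KKT) condition for \eqref{eq:slm} in terms of the weights $a_i$ that the examples receive in the negative gradient.

\begin{defn}
A feasible $w$ is {\em critical} if there are weights $a_i\in[0,L]$, $i\in D$, such that
\begin{gather}
a_i\ge1\ \text{ if } w^\top u_i\le\tfrac12,\qquad a_i=0\ \text{ if } w^\top u_i>1, \label{eq:weights}\\
g:=\sum_{i\in D}a_iu_i\quad\text{satisfies}\quad g=\|g\|\,\gamma w. \label{eq:kkt}
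\end{gather}
\end{defn}

Equation~\eqref{eq:kkt} says that $g$ is zero or is an outward normal to the feasible ball at $w$. The first-order critical points considered in~\cite{Talwar20} are the case $a_i=-f'(w^\top u_i)$. The next fact is the standard statement that optima satisfy the first-order condition, which is also the starting point of~\cite{Talwar20}. Since $f$ may be neither smooth nor convex, we include a proof in Appendix~\ref{app:kkt}.

\begin{fact}\label{fact:kkt}
For an admissible loss, every local minimizer of \eqref{eq:slm} is critical, except that ``$\le\frac12$'' in \eqref{eq:weights} becomes ``$<\frac12$'' if $f$ is not differentiable at $\frac12$.
\end{fact}

\head{Dense Pancakes Condition:} This condition asks that most test points have many neighbors in each one-dimensional projection.

\begin{defn}
For a unit vector $\theta$ and $\tau\ge0$, the {\em pancake} $P^\tau_\theta(z,y)$ consists of the examples $(x,y')$ with $|\theta^\top(y'x-yz)|\le\tau$. It is {\em $\rho$-dense} in $I$ if it contains at least $\rho|I|$ examples of $I$. For a distribution $\mu$, the pair $(I,\mu)$ satisfies the {\em $(\tau,\rho,\beta)$-dense pancakes condition} if, for each unit $\theta$,
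\[
\Pr_{(z,y)\sim\mu}\big[P^\tau_\theta(z,y)\text{ is $\rho$-dense in }I\big]\ge1-\beta .
\]
\end{defn}

\head{Sum Norm:} The {\em hereditary sum norm} of the outliers is $\HSN(O)=\max_{O'\subseteq O}\|\sum_{i\in O'}u_i\|$. A convex function on a cube is maximized at a vertex, so
\begin{equation}\label{eq:outliers}
\Big\|\sum_{i\in O}a_iu_i\Big\|\le L\cdot\HSN(O)\qquad\text{for all }a\in[0,L]^O .
\end{equation}

\section{The Dense Pancakes Lemma}
\label{sec:dense}

We show that few inliers have small margin under the learned classifier. Every inlier in the pancake of a misclassified point has small margin, so such a pancake cannot be dense.

\begin{lem}[Dense Pancakes Lemma]\label{lem:main}
Let $I$ be $\gs$-margin separable, let $\gamma\le\gs$ and $0\le\tau\le\gamma/2$, and let $w$ be critical for \eqref{eq:slm}. Then the set $S=\{i\in I: w^\top u_i\le\tau/\gamma\}$ satisfies
\begin{equation}\label{eq:count}
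|S|\sqrt{(\gs)^2-\tau^2}\le L\cdot\HSN(O).
\end{equation}
Consequently, write $w=\|w\|\theta$ with $\theta$ a unit vector, and suppose that
\begin{equation}\label{eq:hyp}
(1-\eta)\rho n\sqrt{(\gs)^2-\tau^2}>L\cdot\HSN(O).
\end{equation}
Then $y\,w^\top z>0$ whenever $P^\tau_\theta(z,y)$ is $\rho$-dense in $I$.
\end{lem}

\begin{proof}
Let $N=|S|$. Since $\tau/\gamma\le\frac12$, the weights on $S$ are at least $1$ by \eqref{eq:weights}. So the inlier part of $g$ can be written as
\[
p:=\sum_{i\in I}a_iu_i=\sum_{i\in S}u_i+\sum_{i\in I}b_iu_i\qquad\text{with }0\le b_i\le a_i .
\]
Put $s=\gs\sum_{i\in I}b_i\ge0$. Every inlier has inner product at least $\gs$ with the unit vector $\gs\ws$. By \eqref{eq:weights}, every inlier with $b_i>0$ has $\gamma w^\top u_i\le\gamma\le\gs$. These two observations give, respectively,
\[
\|p\|\ge N\gs+s\qquad\text{and}\qquad\gamma w^\top p\le N\tau+s .
\]
By \eqref{eq:kkt} we have $g^\top p\le\|g\|(N\tau+s)$, and completing the square in $\|g\|$ yields
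\begin{align*}
\|g-p\|^2&\ge\|g\|^2-2\|g\|(N\tau+s)+(N\gs+s)^2\\
&\ge(N\gs+s)^2-(N\tau+s)^2\ \ge\ N^2\big((\gs)^2-\tau^2\big).
\end{align*}
As $g-p=\sum_{i\in O}a_iu_i$, the bound \eqref{eq:count} follows from \eqref{eq:outliers}.

If $y\,w^\top z\le0$, then each inlier in $P^\tau_\theta(z,y)$ has $w^\top u_i\le y\,w^\top z+\tau\|w\|\le\tau/\gamma$, and so lies in $S$. If this pancake were $\rho$-dense we would have $N\ge(1-\eta)\rho n$, which \eqref{eq:count} and \eqref{eq:hyp} rule out.
\end{proof}

\begin{remark}
Approximate critical points need no further work. Suppose that $\sum_ia_iu_i$ is within $\varepsilon$ of a vector $g$ with $g=\|g\|\gamma w$. Then the same proof applies with $L\cdot\HSN(O)+\varepsilon$ in \eqref{eq:count} and \eqref{eq:hyp}.
\end{remark}

\begin{remark}
The bound \eqref{eq:count} is tight. Let $h=\sqrt{(\gs)^2-\tau^2}$, and take $N$ inliers $u_i=(\tau,h)$ and $N$ outliers $u_i=(0,-h)$. For the hinge loss, $w=(1/\gamma,0)$ is optimal with all weights equal to $1$, and both sides of \eqref{eq:count} equal $Nh$.
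\end{remark}

We can now state and prove the main theorem of~\cite{Talwar20}.

\begin{thm}\label{thm:main}
Let $I$ consist of $(1-\eta)n$ examples from a $\gs$-margin separable distribution $\mu$, and let $O$ consist of $\eta n$ arbitrary examples. Let $w$ be an optimum or a critical point of \eqref{eq:slm} on $I\cup O$, where the loss is $L$-admissible and $\gamma\le\gs$. Suppose that $(I,\mu)$ satisfies the $(\tau,\rho,\beta)$-dense pancakes condition with $\tau\le\gamma/2$, and that
\[
(1-\eta)\rho n\sqrt{(\gs)^2-\tau^2}>L\cdot\HSN(O).
\]
Then $w$ has accuracy at least $1-\beta$ on $\mu$:
\[
\Pr_{(z,y)\sim\mu}[\,y\,w^\top z>0\,]\ge1-\beta .
\]
In the borderline case of an optimum with $\tau=\gamma/2$ and $f$ not differentiable at $\frac12$, the event is $y\,w^\top z\ge0$.
\end{thm}

\begin{proof}
With probability at least $1-\beta$ the pancake $P^\tau_\theta(z,y)$ is $\rho$-dense in $I$, so Fact~\ref{fact:kkt} and Lemma~\ref{lem:main} give the claim. If $f$ is not differentiable at $\frac12$, Fact~\ref{fact:kkt} provides $a_i\ge1$ only for $w^\top u_i<\frac12$. This is all that the lemma uses when $\tau<\gamma/2$. When $\tau=\gamma/2$, define $S$ by a strict inequality. Then \eqref{eq:count} holds as before, and $S$ contains the inliers in the pancake of any point with $y\,w^\top z<0$.
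\end{proof}

\section{Applications}
\label{sec:applications}

The proof of the main theorem is complete. We now derive the two principal consequences drawn from it in~\cite{Talwar20}.

\head{Malicious Noise Model.} Any set of outliers has $\HSN(O)\le\eta n$, and $\sqrt{(\gs)^2-\tau^2}\ge\frac{\sqrt3}{2}\gs$. Hence Theorem~\ref{thm:main} applies whenever $\frac{\eta}{1-\eta}<\frac{\sqrt3}{2L}\rho\gs$.

\head{Adversarial Label Noise Model.} Here the count \eqref{eq:count} can be used directly, so there is no need to transfer the pancakes condition from the distribution to the sample. We use two published facts~\cite[Theorem 4.1 and Lemma 2.3]{ALPT10}, the second of which goes back to Borell. There are absolute constants $C_0,c_0>0$ such that:
\begin{enumerate}
\item[(i)] if $X_1,\dots,X_m$ are i.i.d.\ isotropic logconcave vectors in $\R^d$ and $m\ge C_0d$, then $\sum_iX_iX_i^\top\preceq2m\,\mathrm{Id}$ with probability at least $1-e^{-c_0\sqrt d}$;
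\item[(ii)] a centered logconcave real random variable $Z$ of variance at most $\sigma^2$ satisfies $\Pr[|Z|\ge t\sigma]\le2e^{-c_0t}$ for all $t>0$.
\end{enumerate}

\begin{thm}
For each $k$ and $L$ there are $C,c>0$ with the following property. Let $\beta\in(0,1)$. Let $\mu$ be a uniform mixture of $k$ distributions, in each of which $x$ is logconcave, with mean of norm at most $r$ and covariance at most $\mathrm{Id}/d$. Assume that $\mu$ is $\gamma$-margin separable with $\gamma\ge C\ln(e/\beta)/\sqrt d$. Draw $n\ge Cd$ examples and let an adversary flip $\eta n$ labels, where $\eta\le c\min(1,\gamma/r)$. Then, with probability at least $1-2ke^{-c\sqrt d}$, every optimum of \eqref{eq:slm} for an $L$-admissible loss has accuracy at least $1-\beta$ on $\mu$.
\end{thm}

\begin{proof}
Each component has convex support, so the margin forces its label to be constant. Thus $yx$ is logconcave in component $j$, with a mean $m_j$ of norm at most $r$. Write the signed examples before flipping as $m_{j(i)}+\xi_i$. Given $j(i)$, the vector $\xi_i$ is the image of an isotropic logconcave vector in $\R^d$ under a linear map of norm at most $1/\sqrt d$. By a Chernoff bound and (i), with the stated probability every component supplies at least $n/(2k)$ examples and $\sum_i\xi_i\xi_i^\top\preceq(2n/d)\,\mathrm{Id}$. Cauchy--Schwarz, used as in~\cite{Shen25}, then gives $\HSN(O)\le\eta nr+n\sqrt{2/d}$.

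Let $w$ be an optimum and put $v=\gamma w$, so that $\|v\|\le1$. By \eqref{eq:count} with $\gs=\gamma$ and $\tau=\gamma/3$, at most $2L\cdot\HSN(O)/\gamma$ inliers have $v^\top u_i\le\gamma/3$. At most $72n/(\gamma^2d)$ indices have $|v^\top\xi_i|>\gamma/6$. These two sets and $O$ together contain at most
\[
n\big(2Lc+3L/C+72/C^2+c\big)
\]
indices, which is less than $n/(2k)$ for $C$ large and $c$ small. So each component $j$ supplies an example outside all three sets, and therefore $v^\top m_j>\gamma/6$. By (ii), a fresh example has $y\,v^\top x\le0$ with probability at most $2e^{-c_0\gamma\sqrt d/6}$. This is at most $\beta$ once $C\ge6/c_0$.
\end{proof}

\appendix

\section{The First-Order Condition}
\label{app:kkt}

For convex or differentiable losses, Fact~\ref{fact:kkt} is the textbook optimality condition. The proof below covers every admissible loss. By a local subderivative we mean that $f(t+h)\ge f(t)+hf'(t)-o(|h|)$ as $h\to0$.

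\begin{proof}[Proof of Fact~\ref{fact:kkt}]
First, the bounds on $f'$ also hold for slopes of chords. Indeed, let $\sigma$ be the slope of the chord over $[t_0,t_1]$. The maximum of $f(t)-\sigma t$ on this interval is attained at a point of $[t_0,t_1)$, where $f'\le\sigma$, and at a point of $(t_0,t_1]$, where $f'\ge\sigma$.

Let $w$ be a local minimizer and $B$ the feasible ball. Let $A\subseteq[0,L]^D$ be the box of weights satisfying \eqref{eq:weights}, modified as in Fact~\ref{fact:kkt} if $f$ is not differentiable at $\frac12$. Fix $w'\in B$ and put $\delta_i=(w'-w)^\top u_i$. For $\delta_i\ne0$, let
\[
a_i(\varepsilon)=\frac{f(w^\top u_i)-f(w^\top u_i+\varepsilon\delta_i)}{\varepsilon\delta_i}\in[0,L].
\]
Minimality gives $\sum_ia_i(\varepsilon)\delta_i\le0$ for small $\varepsilon>0$. Pass to a convergent subsequence as $\varepsilon\to0$, and choose any allowed weight where $\delta_i=0$. By the slope bounds, this produces $a\in A$ with $\sum_ia_i\delta_i\le0$. Thus
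\[
\max_{w'\in B}\ \min_{a\in A}\ \sum_{i\in D}a_i\,(w'-w)^\top u_i\le0 .
\]
The function is affine in each argument and both sets are compact and convex, so von Neumann's minimax theorem lets us exchange the maximum and the minimum. Hence for some $a\in A$, the vector $g=\sum_ia_iu_i$ satisfies $g^\top w'\le g^\top w$ for all $w'\in B$. Either $g=0$ or $w=g/(\gamma\|g\|)$, which is \eqref{eq:kkt}.
\end{proof}

\section{The Hypotheses of the Main Theorem}
\label{app:examples}

The following examples show that each difference between Theorem~\ref{thm:main} and the statement printed in~\cite{Talwar20} is necessary. In all three, $d=2$, $\gs=\frac12$, $\ws=(1/\gs,0)$, $\tau=\gs/2$, and all labels are $+1$. The distribution $\mu$ has mass $1-\varepsilon$ at a point $x$ and mass $\varepsilon$ at a point $z$, and $\beta<\varepsilon$. The sample $I$ consists of $18$ copies of $x$, which happens with probability close to $1$ for small $\varepsilon$. The optimum we consider is $w=(0,1/\gamma)$.

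\head{The condition $\tau\le\gs/2$ is not enough.} Take the hinge loss, $O=\emptyset$, $\gamma=\gs/4$, $x=\gs(1,\frac14)$ and $z=\gs(1,-\frac14)$. Since $\|x-z\|=\tau$, every pancake at $x$ or $z$ contains all of $I$, and \eqref{eq:hyp} holds. The vector $w$ has zero loss, but $w^\top z=-1$.

\head{Density in $I\cup O$ is not enough.} Take the hinge loss, $\gamma=\gs$, $x=\gs(1,1)$, $z=\gs(1,-\frac34)$, and two outliers $\pm\frac35z$. Then $n=20$ and $\eta=\frac1{10}$. Since $\|z-\frac35z\|=\tau$, every pancake at $x$ or $z$ contains at least a fraction $\rho=\frac1{20}$ of $I\cup O$. Inequality \eqref{eq:hyp} reads $\frac9{10}\cdot\frac{\sqrt3}2\gs>\frac34\gs$, which is true. The two outliers always contribute at least $2$ to the loss and $w$ has loss exactly $2$, so $w$ is optimal. But $w^\top z=-\frac34$.

\head{Ties occur in the borderline case.} Take $f(t)=\max(0,\frac12-t)$, which is $1$-admissible with $f'(\frac12)=-1$. Let $O=\emptyset$, $\gamma=\gs$, $x=\gs(1,\frac12)$ and $z=\gs(1,0)$. Again $\|x-z\|=\tau$ and $w$ has zero loss, but $w^\top z=0$. No convention for $\mathrm{sign}(0)$ helps, since the example $(z,+1)$ may be replaced by $(-z,-1)$.

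\end{document}
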